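# From a lattice to GOE statistics in the spectra of winner-take-all networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Schreiber showed that any fixed number of the largest eigenvalues of the winner-take-all charge-flow graph on $n$ vertices have deterministic limits after scaling. We find the exponent at which a deterministic, eigenvalue-by-eigenvalue description breaks down. Consider the untruncated graph, with charge leaks recorded as loops. For $\gamma<1/6$, the unfolded eigenvalues of rank $1\ll k\le n^\gamma$ lie within $o(1)$ of an explicit lattice. For $1/6<\gamma<1/5$, seen from all but a vanishing fraction of the points of $[n^\gamma,2n^\gamma]$, they converge to the bulk process of the Gaussian orthogonal ensemble. In that range every deterministic guess for the number of eigenvalues above a typical level fails with probability tending to one. The transition occurs at eigenvalues of size $n^{1/2+o(1)}$. It remains there if at most $n^{\gamma_0}$ leading vertices are deleted, where $\gamma_0<1/6$.*

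**Keywords:** winner-take-all dynamics, scale-free graphs, eigenvalue rigidity, GOE universality.

**MSC:** 60B20; 05C80; 60K35

## 1 Introduction and motivations

The winner-take-all dynamics was proposed by Piekniewski & Schreiber (2008) as a large-scale approximation to the flow of activity in a recurrent neural network. Units of charge travel towards vertices of ever better rank, and their moves form a sparse scale-free multigraph. Schreiber (2008) proved two limit theorems for its spectrum. One concerns the whole graph. The other concerns the graph without its leading vertices, and its limit is expressed through zeros of a Bessel function. Both say that, for fixed $k$, the $k$-th eigenvalue is asymptotically that of the mean adjacency matrix.

We ask how far down the spectrum this can be continued, if each eigenvalue is to be located more accurately than the distance to its neighbours. In the whole graph the $k$-th gap of the mean matrix has order $n/k^4$. A single matrix entry already fluctuates by order $\sqrt n$, so Weyl's inequality cannot pass $k=n^{1/8}$.

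We show that the correct exponent is $1/6$, both for the whole graph and for cut-offs of at most $n^{\gamma_0}$ vertices, $\gamma_0<1/6$. The main work lies in the negative half. At typical levels of rank $n^\gamma$, $1/6<\gamma<1/5$, the spectrum has the local statistics of the Gaussian orthogonal ensemble (GOE). No correction to the mean matrix can therefore restore a deterministic description.

GOE spacings have been observed numerically in scale-free networks, see Palla & Vattay (2006). The rigorous results for sparse graphs that we know of concern the bulk of the spectrum. See Erdős, Knowles, Yau & Yin (2012) and Huang, Landon & Yau (2015) for Erdős–Rényi graphs, Adlam & Che (2015) for general degree distributions, and OpenAI (2026) for regular graphs of fixed degree. Finitely many outliers of inhomogeneous graphs are treated by Chakrabarty, Chakraborty & Hazra (2020). The eigenvalues studied here lie between these regimes. They are polynomially many, they form a vanishing part of the spectrum, and their density is dictated by the mean matrix. In addition, the entries are dependent, with variances ranging from order $n$ to order $1/n$. An exactly solvable relative of our transition is the unitary Dyson Brownian motion started from a lattice, see Johansson (2004).

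Our main external input is the universality theorem of Landon, Sosoe & Yau (2019). We apply it to a Schur complement, following the mean-field reduction of Bourgade, Erdős, Yau & Yin (2017). They return to the original matrix by quantum unique ergodicity. We return by monotonicity and a first moment count, so no such eigenvector estimate is needed. The resolvent calculation uses the Gaussian techniques presented in Pastur & Shcherbina (2011).

## 2 The model and main results

Fix $\alpha>0$ and place $m=\lfloor\alpha n\rfloor$ units of charge independently and uniformly on $\{1,\dots,n\}$. Once idle steps are discarded, the dynamics moves the units independently by the following rule.

**(WTA)** A unit at $j$ draws $l$ uniformly from $\{1,\dots,j\}$. It moves to $l$ if $l<j$, and it leaks out of the system if $l=j$.

For $l\le j$ let $A_{jl}=A_{lj}$ be the number of units which draw $l$ at $j$. As in Schreiber (2008), a leak thus adds one to the diagonal. The probability $p_j$ that a unit visits $j$ satisfies $p_j=1/n+\sum_{l>j}p_l/l$, whence $p_j=(n+1)/(n(j+1))$. Therefore

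$$\mathbb EA=\bar mL,\qquad \bar m=m\,\frac{n+1}n,\qquad L_{jl}=a_{j\vee l},\qquad a_j=\frac1{j(j+1)} .$$

This corrects a detail in Schreiber (2008), where the kernel is given as $(j\vee l)^{-2}$. That kernel has trace $\pi^2/6$, whereas $\operatorname{Tr}A=m$ because every unit leaks once. The correction changes the limit operator in his first theorem, but not in his second.

For $0\le r<n$ let $A^r$ be the submatrix indexed by $\{r+1,\dots,n\}$. In Schreiber's notation $r=\epsilon n$. Eigenvalues are listed in decreasing order, and positive ones are unfolded by

$$x(\lambda)=\omega\Big(\frac{\bar m}{2\lambda}\Big)^{1/3},\qquad \omega=\frac1\pi\int_0^\pi\frac{d\theta}{\sin^{2/3}(\theta/2)}=\frac{\Gamma(1/6)}{\sqrt\pi\,\Gamma(2/3)} .$$

Put $x_k=x(\lambda_k(A^r))$ and $\bar x_k=x(\lambda_k(\mathbb EA^r))$. The following lemma explains the choice of $x$.

**Lemma 1.** *Let $r=0$. If $k\to\infty$ and $k\le n^{1/5}$, then $\bar x_k=k+\frac32+o(1)$.*

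This is a WKB calculation of a classical kind for the Jacobi matrix $L^{-1}$. See Štampach (2022) for matrices of the form $a_{j\vee l}$, and Bochkov (2017) for the leading-order theory of Jacobi matrices with polynomial weights. Our first theorem carries the deterministic description to polynomially many eigenvalues.

**Theorem 1.** *Let $0<\gamma<1/6$ and let $r=r_n$ be arbitrary. Under any coupling of the networks of different sizes, almost surely*

$$\max\{|x_k-\bar x_k|:\ \bar x_k\le n^\gamma\}\to0,$$

*where an empty maximum is zero. In particular, for $r=0$ and $1\ll k\le n^{\gamma}$,*

$$\lambda_k(A)=\frac{\omega^3\alpha n}{2\,(k+\frac32+o(1))^3}.$$

Let $\mathrm{Sine}_1$ denote the bulk scaling limit of the GOE eigenvalues, normalised to unit intensity, and put

$$\Xi_\nu=\sum_k\delta_{x_k-\nu}.$$

Our main result is the following.

**Theorem 2.** *Let $1/6<\gamma<1/5$ and $r=o(n^\gamma)$. There are deterministic sets $\mathcal G_n\subset[n^\gamma,2n^\gamma]$ of Lebesgue measure $(1-o(1))n^\gamma$ such that, for every choice of $\nu_n\in\mathcal G_n$, the point processes $\Xi_{\nu_n}$ converge in distribution to $\mathrm{Sine}_1$.*

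To measure how well the spectral mass of a half-line can be predicted, put

$$\mathcal N(\nu)=\#\{k:x_k<\nu\},\qquad q_n(\nu)=\max_{h\in\mathbb Z}\mathbb P(\mathcal N(\nu)=h).$$

Thus $q_n(\nu)$ is the success probability of the best deterministic guess.

**Corollary 1.** *If $r=o(n^\gamma)$, then*

$$\lim_{n\to\infty}\frac1{n^\gamma}\int_{n^\gamma}^{2n^\gamma}q_n(\nu)\,d\nu=\begin{cases}1,&0<\gamma<1/6,\\0,&1/6<\gamma<1/5.\end{cases}$$

Since $\nu\asymp n^\gamma$ corresponds to eigenvalues of order $n^{1-3\gamma}$, the transition lies at $n^{1/2+o(1)}$. We make no claim about the critical window $\gamma=1/6$ or about $\gamma\ge1/5$.

## 3 Proofs

Constants $C$ may depend on $\alpha$, $\gamma$ and the parameter $X$ introduced below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. We write $\xi\prec\xi'$ if, for each $\delta>0$, $|\xi|\le n^\delta\xi'$ w.o.p. All such bounds are uniform in the deterministic parameters, so polynomially many of them can be used at once.

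Inequalities between symmetric matrices refer to quadratic forms, and $n_+(Y)$ is the number of positive eigenvalues of $Y$. The compression of $Y$ to a subspace $\mathcal H$ is denoted by $Y_{\mathcal H}$. Functions of an operator on $\mathcal H$ are extended by zero to $\mathcal H^\perp$.

We parametrise the spectral level by $N\in[1/2,n^\gamma]$, where $\gamma<1/5$, and set

$$E=\frac{\bar m}{2N^3},\qquad\Delta=\frac EN,\qquad T=\bar mL+E,\qquad a=\operatorname{diag}(a_j).$$

Then $x(E)=\omega N$ and $x'(E)=-\omega/(3\Delta)$, so a unit of the unfolded scale corresponds to order $\Delta$. Note that

$$N^2/\Delta\asymp N^6/n,\qquad N^2/E\asymp N^5/n,\qquad\bar m/N^2=2N^2\Delta. \tag{1}$$

For a vector $v$ with partial sums $S_j=v_1+\dots+v_j$, we have

$$\langle v,Lv\rangle=\sum_jw_jS_j^2,\qquad w_j=\frac2{j(j+1)(j+2)}\quad(j<n),\qquad w_n=a_n. \tag{2}$$

### 3.1 Proof of Theorem 1

We use three lemmas, all of which are needed again for Theorem 2. A *cell* is a set $c=\{p+1,\dots,q\}$. Let $\mathcal H_c$ consist of the vectors supported in $c$ with zero sum, and let $L_c=L_{\mathcal H_c}$. By (2), the compression of $L$ to $\bigoplus_c\mathcal H_c$ over disjoint cells is $\bigoplus_cL_c$.

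**Lemma 2.** *Uniformly in $c$ and $t>0$, we have $n_+(\bar mL_c-t)=\Phi_c(t)+O(\log n)$, where*

$$\Phi_c(t)=\frac1\pi\operatorname{Leb}\Big\{(u,\theta)\in[p,q]\times[0,\pi]:\ \frac{\bar m}{2u^3\sin^2(\theta/2)}>t\Big\}.$$

This is proved in Subsection 3.3. Differentiation gives

$$-\Phi_c'(t)=\frac1{\pi t}\int_p^q\Big(\frac{2tu^3}{\bar m}-1\Big)^{-1/2}\mathbf 1\{2tu^3>\bar m\}\,du. \tag{3}$$

Replacing $[p,q]$ by $[0,\infty)$ turns $\Phi_c(t)$ into $x(t)$. Hence a direct sum of the $\bar mL_c$ over $\ell$ disjoint cells has at most

$$C(|I|/\Delta+\ell\log n) \tag{4}$$

eigenvalues in any interval $I\subset[E/4,3E]$.

Call a symmetric matrix $W$ a *noise matrix* if its entries $W_{jl}$, $l\le j$, are independent centred Gaussian or centred Poisson variables of variance at most $\bar ma_j$.

**Lemma 3.** *Let $W$ be a noise matrix.*

*(i) We have $\|T^{-1/2}WT^{-1/2}\|\prec(N^5/n)^{1/2}$.*

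*(ii) Let $D$ be a deterministic symmetric operator on a subspace $\mathcal H$, with $D+E\ge T_{\mathcal H}/2$. Suppose that (4) bounds its number of eigenvalues in every interval $I\subset[E/2,2E]$. Fix $\delta>0$ and let*

$$n^\delta\big(N^2+\sqrt{\ell n}/N\big)\le y\le E/16.$$

*Then w.o.p., for all $k$,*

$$|\lambda_k(D+W_{\mathcal H})-\lambda_k(D)|\le\tfrac12\big(|\lambda_k(D)-E|+y\big).$$

The last lemma removes the dependence caused by conservation of charge.

**Lemma 4.** *One can couple $A$ with a symmetric matrix $P$, whose entries $P_{jl}$, $l\le j$, are independent Poisson variables of mean $\bar ma_j$, so that*

$$\|T^{-1/2}(A-P)T^{-1/2}\|\prec E^{-1/2}.$$

*Consequently $|\lambda_k(A^r)-\lambda_k(P^r)|\prec(N^5/n)^{1/2}\Delta$ for all $k$ with $\lambda_k(P^r)\le2E$.*

**Proof of Lemma 3.** We begin with deterministic estimates. From $v_j^2\le2S_j^2+2S_{j-1}^2$ and (2) we get $\operatorname{diag}(j^{-3})\le12L$. Hence $E\operatorname{diag}(1+N^3/j^3)\le CT$, and so

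$$a\le\frac{C\,T}{N^2E},\qquad(T^{-1})_{jj}\le\frac CE\min\Big(1,\frac{j^3}{N^3}\Big),\qquad\bar m\operatorname{Tr}(aT^{-1})\le CN^2. \tag{5}$$

Let $H$ act on $\mathcal H$ with $H+E\ge T_{\mathcal H}/2$, and let $\zeta$ be non-real with $|\zeta-E|\le E/16$. Then

$$\bar m\operatorname{Tr}\big(a|H-\zeta|^{-1}\big)\le CN^2\Big(1+\Delta\sum_{k:\,|\lambda_k(H)-E|\le E/8}\frac1{|\lambda_k(H)-\zeta|}\Big). \tag{6}$$

Indeed, by (5) the unit eigenvectors $u$ belonging to the sum satisfy $\langle u,au\rangle\le C/N^2$. The other eigenvalues satisfy $|\lambda-\zeta|^{-1}\le C(\lambda+E)^{-1}$, and $(H+E)^{-1}\le2(T_{\mathcal H})^{-1}\le2T^{-1}$. Now use (5) and (1).

Next recall the matrix Freedman inequality of Tropp (2011). Consider a martingale of symmetric $n\times n$ matrices started at zero, with increments of norm at most $\rho$. The probability that its norm reaches $t$, while its predictable quadratic variation has norm at most $\sigma^2$, is at most $2n\exp(-t^2/(2\sigma^2+2\rho t/3))$.

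Let $Q_{jl}$ have ones at $(j,l)$ and $(l,j)$ and zeros elsewhere. For $R\ge0$ we have $Q_{jl}RQ_{jl}\le2(R_{ll}Q_{jj}+R_{jj}Q_{ll})$. So, if $d=\operatorname{diag}(d_j)$ is positive and nonincreasing,

$$\Big\|\sum_{l\le j}d_j\,(R^{1/2}Q_{jl}R^{1/2})^2\Big\|\le4\|R\|\operatorname{Tr}(dR). \tag{7}$$

Also $\|R^{1/2}Q_{jl}R^{1/2}\|\le2(R_{jj}R_{ll})^{1/2}$. Suppose that $Y$ is symmetric, with independent centred entries $Y_{jl}$, $l\le j$, of variance at most $d_j\le Cn$ and with $Y_{jl}\prec\sqrt{d_j}+1$. Truncating the entries, recentring them and applying Freedman's inequality gives, for deterministic $R$,

$$\|R^{1/2}YR^{1/2}\|\prec\big(\|R\|\operatorname{Tr}(dR)\big)^{1/2}+\|R\|. \tag{8}$$

Part (i) follows from (5) and (8), with $d=\bar ma$ and $R=T^{-1}$.

For (ii) take $R=|D-E-\mathrm iy|^{-1}$. By (4) and (6), $\bar m\operatorname{Tr}(aR)\prec N^2(1+\ell\Delta/y)$. Therefore

$$\|R^{1/2}WR^{1/2}\|^2\prec\frac{N^2}y+\frac{\ell n}{N^2y^2}+\frac1{y^2}\le3n^{-\delta}.$$

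So w.o.p. $\pm W_{\mathcal H}\le\frac12(|D-E|+y)$. Both functions $t\mapsto t\pm\frac12(|t-E|+y)$ are increasing, and the min-max principle gives the claim. $\Box$

**Proof of Lemma 4.** Give each vertex $j$ an independent list $U_{j,1},U_{j,2},\dots$ of independent uniform elements of $\{1,\dots,j\}$. Its visitors use these draws in turn. Then

$$A=\sum_j\sum_{t\le K_j}Q_{jU_{j,t}},$$

where the number $K_j$ of visitors is binomial with mean $\bar m/(j+1)$. It is determined by the initial positions and the lists of the vertices $l>j$.

Define $P$ by the same formula, with $K_j$ replaced by independent Poisson variables $K_j'$ of the same mean. By Poisson thinning, $P$ has the required law. Chernoff bounds give $\xi_j:=K_j-K_j'\prec\sqrt{n/j}$. With $\bar Q_j=j^{-1}\sum_{l\le j}Q_{jl}$, write

$$A-P=\sum_j\xi_j\bar Q_j+Y.$$

For the first term, (2) and the Cauchy–Schwarz inequality give, simultaneously for all $v$,

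$$\sum_j\xi_j\langle v,\bar Q_jv\rangle=\sum_j\frac{\xi_j}j\,v_j(S_j+S_{j-1})\prec\|v\|\,\langle v,\bar mLv\rangle^{1/2}\le E^{-1/2}\langle v,Tv\rangle.$$

For the second, reveal the initial positions and all $K_j'$ first. Then reveal the lists term by term, in the order $j=n,\dots,1$. This makes $Y$ a martingale sum, with $|\xi_j|$ increments $\pm(Q_{jU_{j,t}}-\bar Q_j)$ at vertex $j$. By (7) and Freedman's inequality, (8) holds for $Y$ with $d_j=\sqrt n\,j^{-3/2}$. By (5), $\operatorname{Tr}(dT^{-1})\le C\sqrt{n/N}/E\le C$. This proves the first assertion.

By Lemma 3(i), $T\le2(P+E)$ w.o.p. Hence $\pm(A-P)\le\varepsilon(P+E)$ with $\varepsilon\prec E^{-1/2}$. This inequality passes to submatrices. The second assertion follows by min-max, since $\sqrt E\asymp(N^5/n)^{1/2}\Delta$. $\Box$

**Completing the proof of Theorem 1.** Fix $k$ with $\bar x_k\le n^\gamma$ and take $E=\lambda_k(\bar mL^r)$, so that $1/2\le N\le n^\gamma$. The operator $D=\bar mL^r$ has a single-cell compression of codimension one. It therefore satisfies (4) with $\ell=1$.

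Put $y=n^\delta(N^2+\sqrt n/N)$. By (1), $y\le Cn^{\delta+3\gamma-1/2}\Delta$, which is $o(\Delta)$ for small $\delta$. Lemma 3(ii), with $W=P-\bar mL$, gives $|\lambda_k(P^r)-E|\le y/2$ w.o.p. Together with Lemma 4, this yields $|x_k-\bar x_k|\le n^{-\delta'}$ w.o.p. for some $\delta'>0$.

A union bound over $k$ and the Borel–Cantelli lemma prove the first statement. The second follows from Lemma 1, after increasing $\gamma$ slightly. $\Box$

### 3.2 Proof of Theorem 2

From now on all matrices are restricted to $\{r+1,\dots,n\}$, and we omit the superscript. Let $\nu\in[n^\gamma,2n^\gamma]$ and $N=\nu/\omega$. By (1) we can take $\Lambda$ to be so small a positive power of $n$ that, for large $n$,

$$\Lambda^{100}\Delta\le N^2\le\Lambda^{-100}E. \tag{9}$$

This is where $1/6<\gamma<1/5$ is used. Put $\eta_0=N^2/\Lambda^2$ and $\eta_1=N^2/\Lambda$.

Fix $X\ge3$. Let $b=\lfloor XN\rfloor$ and $B=\{r+1,\dots,b\}$, and let $\Pi$ be the coordinate projection onto $B$. Define

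$$\varrho(e)=\frac1{\pi e}\int_{e^{-1/3}}^X\frac{du}{\sqrt{eu^3-1}},\qquad\tfrac34\le e\le\tfrac54 .$$

This function is positive and continuous. By (3) and the formula for $x'(E)$, the number $\beta_X=3\varrho(1)/\omega$ increases to $1$ as $X\to\infty$.

We first extract a GOE block from the network. By Komlós, Major & Tusnády (1975), a centred Poisson variable of variance at most $Cn$ can be coupled with a centred Gaussian of the same variance so that their difference exceeds $C\log n+t$ in modulus with probability at most $Ce^{-t/C}$. Doing so independently for all entries gives

$$P=\bar mL+\widetilde W+Z,$$

with $\widetilde W$ Gaussian. Apply (8) to $Z$, with $d_j=C\min(\log^2n,\bar ma_j)$ and with $R=1$ or $R=\Pi$. This gives $\|Z\|\prec n^{1/4}$ and $\|\Pi Z\Pi\|\prec\sqrt N$.

Put $\tau=\bar ma_b/2$ and split $\widetilde W=W+\sqrt\tau\,\Omega$ entrywise into independent Gaussian parts. Here $\Omega$ is supported on $B\times B$, where its variances are $1+\delta_{jl}$, and $W$ is a noise matrix. Let $\upsilon$ be an independent uniform variable on $[0,1]$, and set

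$$A'=\bar mL+W+(Z-\Pi Z\Pi)+\upsilon,\qquad A''=A'+\sqrt\tau\,\Omega .$$

Then $\Omega$ is independent of $A'$. By (9), $\Delta\ge N$ and $\eta_1\ge n^{1/3}$ for large $n$. Hence, w.o.p.,

$$\|A''-P\|=o(\Delta),\qquad\|A'-\bar mL-W\|\le\eta_1. \tag{10}$$

The GOE block acts on the scale $N^2$. The next lemma controls the rest of the matrix on a slightly finer scale.

**Lemma 5.** *W.o.p., simultaneously for $-E/4\le s<s'\le E/4$,*

$$n_+(A'-E-s\Pi)-n_+(A'-E-s'\Pi)=\frac{1+o(1)}\Delta\int_s^{s'}\varrho(1+u/E)\,du+O(\eta_1/\Delta).$$

From this we deduce that the spectrum dominates a GOE process of nearly full intensity. Write $I^\delta$ for the closed $\delta$-neighbourhood of an interval $I$.

**Lemma 6.** *For every sequence $\nu_n\in[n^\gamma,2n^\gamma]$, one can couple $A$ with point processes $\Xi_n'$ which converge in distribution to $\mathrm{Sine}_1$ dilated to intensity $\beta_X$. The coupling satisfies*

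$$\mathbb P\big(\Xi_{\nu_n}(I^\delta)\ge\Xi_n'(I)\big)\to1$$

*for every compact interval $I\ni0$ and every $\delta>0$.*

**Proof of Lemma 5.** Cut $\{r+1,\dots,n\}$ at $b$ and at the powers of $1+\Lambda^{-10}$. This gives $\ell\le C\Lambda^{10}\log n$ nonempty cells. The space $\mathcal H=\bigoplus_c\mathcal H_c$ has codimension $\ell$. On it consider

$$D=\bigoplus_c\bar mL_c-s\Pi,\qquad H=D+W_{\mathcal H},\qquad G=(H-\zeta)^{-1}.$$

All estimates below are uniform for $|s|\le E/4$, $|\zeta-E|\le N^2$ and $\operatorname{Im}\zeta\ge\eta_0$.

*Step 1: a priori bounds.* We have $D+E\ge\frac34T_{\mathcal H}$. By Lemma 3(i), $H+E\ge T_{\mathcal H}/2$ w.o.p. Lemma 3(ii) applies with $y=\Lambda N^2$ and gives

$$|\lambda_k(D)-E|\le2|\lambda_k(H)-E|+y.$$

By (4), for $u\le E/8$ the operator $H$ therefore has at most $C(u+y)/\Delta$ eigenvalues within distance $u$ of $E$. The sum in (6) is thus at most $C(y/\eta_0+\log n)/\Delta$. We obtain, w.o.p.,

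$$\bar m\operatorname{Tr}(a|G|)\le C\Lambda^3N^2,\qquad\bar m\|a^{1/2}Ga^{1/2}\|\le C\Lambda^2\Delta. \tag{11}$$

The second bound follows from (5) and $\|(H+E)G\|\le CE/\eta_0$.

*Step 2: the self-energy is almost constant on cells.* Let $\sigma=\bar mL-\tau\mathbf 1_B\mathbf 1_B^{\mathsf T}$, so that $0\le\sigma_{jl}\le\bar ma_{j\vee l}$. The variance of $W_{jl}$ is $\sigma_{jl}$ for $j\ne l$, and it is $2\sigma_{jj}-\bar ma_j$ for $j=l$. Gaussian integration by parts gives

$$\mathbb E[WG]=-\mathbb E\big[\big(\operatorname{diag}(\Sigma_j)+(\sigma-\bar ma)\circ G\big)G\big],\qquad\Sigma_j=\sum_l\sigma_{jl}G_{ll},$$

where $\circ$ is the entrywise product.

The matrices $\bar mL$, $\tau\mathbf 1_B\mathbf 1_B^{\mathsf T}$ and $\bar ma$ are positive semidefinite, with diagonal at most $\bar ma$. Schur's inequality says that $\|K\circ K'\|\le\max_jK_{jj}\,\|K'\|$ for $K\ge0$. Applying it with $K'=a^{1/2}Ga^{1/2}$ and using (11), we get

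$$\|(\sigma-\bar ma)\circ G\|\prec\Lambda^2\Delta.$$

By (11), also $|\Sigma_j|\le C\Lambda^3N^2$ w.o.p. If $j$ and $j'$ lie in one cell, then $|\sigma_{jl}-\sigma_{j'l}|\le C\Lambda^{-10}\bar ma_l$. Hence $\Sigma_j-\Sigma_{j'}\prec\Lambda^{-7}N^2$.

For the fluctuations we use the Gaussian inequality

$$\|F-\mathbb EF\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p,\qquad p\ge2, \tag{12}$$

see Pisier (1986). Gradients are taken in the standardised entries of $W$. With $f=\operatorname{diag}(\sigma_{jl})_l\le\bar ma$, we have w.o.p.

$$|\nabla\Sigma_j|^2\le2\bar m\|a^{1/2}GfG\|_{\mathrm{HS}}^2\le2\big(\bar m\|a^{1/2}Ga^{1/2}\|\big)^2\,\frac{\bar m\operatorname{Tr}(a|G|)}{\eta_0}\le C\Lambda^9\Delta^2 .$$

These quantities are always bounded by a power of $n$, so the exceptional events do not affect moments. Thus (12) gives $\Sigma_j-\mathbb E\Sigma_j\prec\Lambda^5\Delta$.

Choose a vertex $j$ in each cell $c$ and put $\bar\Sigma_c=\mathbb E\Sigma_j$. Let $\bar\Sigma$ be the diagonal matrix equal to $\bar\Sigma_c$ on $c$. By (9), the preceding estimates give

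$$\mathbb E[WG]=-\bar\Sigma\,\mathbb EG-\mathbb E[YG],\qquad\mathbb E\|Y\|^2=o(\eta_0^2),$$

for a random matrix $Y$. Moreover, $\operatorname{Im}\bar\Sigma_c\ge0$ and $|\bar\Sigma_c|\le C\Lambda^3N^2$.

*Step 3: comparison with a direct sum.* The matrix $\bar\Sigma$ preserves $\mathcal H$ and commutes with $D$. With $M=(D-\zeta-\bar\Sigma)^{-1}$, the resolvent identity becomes

$$\mathbb EG=M+M\,\mathbb E[YG].$$

We have $\eta_0MM^*\le\operatorname{Im}M$ and $\eta_0G^*G\le\operatorname{Im}G$. The Cauchy–Schwarz inequality therefore gives, for real $v$,

$$|\langle v,(\mathbb EG-M)v\rangle|\le o(1)\,\langle v,\operatorname{Im}M\,v\rangle^{1/2}\langle v,\operatorname{Im}\mathbb EG\,v\rangle^{1/2}.$$

Consequently

$$(1-o(1))\operatorname{Im}M\le\operatorname{Im}\mathbb EG\le(1+o(1))\operatorname{Im}M. \tag{13}$$

On a cell $c\subset B$ we have $M=(\bar mL_c-\zeta_c)^{-1}$, where $\zeta_c=\zeta+s+\bar\Sigma_c$. Here $\operatorname{Im}\zeta_c\ge\eta_0$, and $\zeta_c/E=e+O(\Lambda^{-97})$ with $e=1+s/E$. Lemma 2, an integration by parts in $t$ and an integration over $\theta$ give

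$$\operatorname{Tr}(\bar mL_c-\zeta_c)^{-1}=\frac N{\zeta_c}\int_{p/N}^{q/N}\Big[\big(1-u^3\zeta_c/E\big)^{-1/2}-1\Big]du+O\Big(\frac{\log n}{\eta_0}\Big),$$

with the principal branch of the root. By (9), the errors sum to $o(1/\Delta)$.

The interval $|u-e^{-1/3}|\le\Lambda^{-10}$ meets $O(1)$ rescaled cells and contributes $O(\Lambda^{-5})$ to the integrals. Outside it, the integrand is bounded by $C(1+|u-e^{-1/3}|^{-1/2})$. We may therefore replace $\zeta_c/E$ by $e+\mathrm i0$ in the limit. With (13), this gives

$$\frac1\pi\,\mathbb E\operatorname{Im}\operatorname{Tr}(\Pi G)=\frac{\varrho(1+s/E)+o(1)}\Delta. \tag{14}$$

*Step 4: few eigenvalues lie close to $E$.* Let $J$ be the spectral projection of $D$ onto $[E/2,\infty)$. The cells in $B$ contribute $O(1/\Delta)$ to $\operatorname{Im}\operatorname{Tr}(JM)$, by Step 3. For a cell outside $B$ and $t\ge E/2$, the density (3) is at most $CE^{-1}\int_p^q(N/u)^{3/2}du$. These bounds sum to $O(1/\Delta)$, and the errors from Lemma 2 again sum to $o(1/\Delta)$. Thus (13) gives

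$$\mathbb E\operatorname{Im}\operatorname{Tr}(JG)\le C/\Delta.$$

Let $u$ be a unit eigenvector of $H$ whose eigenvalue satisfies $|\lambda-E|\le E/8$. Then

$$(\lambda-D)(1-J)u=(1-J)W_{\mathcal H}u.$$

On the range of $1-J$ in $\mathcal H$ we have $\lambda-D\ge3E/8$, and unit vectors $v$ of this range satisfy $\langle v,Tv\rangle\le CE$. W.o.p. also $\langle u,Tu\rangle\le CE$, so Lemma 3(i) gives $\langle v,Wu\rangle=o(E)$. Hence $\|Ju\|^2\ge1/2$ for all such $u$, w.o.p. Taking $\zeta=E+\mathrm i\eta_1$, we obtain

$$\mathbb E\,\#\{k:|\lambda_k(H)-E|\le3\eta_1\}\le C\eta_1/\Delta. \tag{15}$$

*Step 5: counting.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put

$$\chi_\pm(t)=\chi\big((t-E\mp2\eta_1)/\eta_1\big),\qquad F_\pm(s)=\operatorname{Tr}\chi_\pm(H).$$

By (10) and interlacing, w.o.p.

$$F_+(s)\le n_+(A'-E-s\Pi)\le F_-(s)+\ell .$$

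By (15), $\mathbb E(F_--F_+)\le C\eta_1/\Delta$. By (11) at $\zeta=E+\mathrm i\eta_1$, w.o.p.

$$|\nabla F_\pm|^2\le2\bar m\operatorname{Tr}\big(a\chi_\pm'(H)^2\big)\le C\bar m\operatorname{Tr}(a|G|)/\eta_1\le C\Lambda^4.$$

So (12) gives $F_\pm-\mathbb EF_\pm\prec\Lambda^2$. Since $\eta_1/\Delta\ge\Lambda^{99}$, for each $s$ we have w.o.p.

$$n_+(A'-E-s\Pi)=\mathbb EF_+(s)+O(\eta_1/\Delta). \tag{16}$$

Let $\mathcal P_\eta(t)=\eta/(\pi(t^2+\eta^2))$. Since $\eta_0/\eta_1\to0$,

$$|\chi_+'-\mathcal P_{\eta_0}*\chi_+'|(t)\le o(1)\,\mathcal P_{\eta_1}(t-E)\qquad(t\in\mathbb R).$$

For $|t-E|\le4\eta_1$ this follows from uniform continuity. Elsewhere the left side is at most $C\eta_0/(t-E)^2$. Using (14) at heights $\eta_0$ and $\eta_1$, we conclude that

$$-\frac d{ds}\mathbb EF_+(s)=\mathbb E\operatorname{Tr}\big(\Pi\chi_+'(H)\big)=\frac{\varrho(1+s/E)+o(1)}\Delta .$$

Integrate this and apply (16) on a grid of mesh at most $\eta_1$. Monotonicity in $s$ covers the points between. $\Box$

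**Proof of Lemma 6.** We first state the two results that we use. Let $V_0$ be a deterministic symmetric $d\times d$ matrix, and let $m_0(z)=d^{-1}\operatorname{Tr}(V_0-z)^{-1}$. Let $\rho_t$ be the density of the free convolution of its empirical spectral law with the semicircle law of variance $t$.

- **Landon, Sosoe & Yau (2019), Theorem 2.2.** Suppose that, for fixed $\delta,C>0$,
$$\|V_0\|\le d^C,\qquad d^{\delta-1}\le g\le d^{-\delta},\qquad g'\le d^{-\delta},\qquad d^\delta g\le t\le d^{-\delta}g'^2.$$
Suppose also that $1/C\le\operatorname{Im}m_0(u+\mathrm i\eta)\le C$ for $|u|\le g'$ and $g\le\eta\le10$. Multiply the eigenvalues of $V_0+\sqrt{t/d}\,\Omega$ by $d\rho_t(0)$. Then their correlation functions converge vaguely to those of $\mathrm{Sine}_1$. That process is determined by its correlation functions, so convergence in distribution follows.

- **Biane (1997).** For some real $u$ with $|u|\le\sqrt t$,
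$$\pi t\rho_t(0)=\inf\{\eta>0:\ t\operatorname{Im}m_0(u+\mathrm i\eta)\le\eta\}.$$

Now form the Schur complement

$$V=A'_{BB}-E-A'_{BB^c}(A'_{B^cB^c}-E)^{-1}A'_{B^cB}.$$

Because of the shift $\upsilon$, the inverse exists and has norm at most $n^2$ with probability at least $1-2/n$. So $\|V\|\le n^C$ with probability tending to one. Additivity of inertia gives

$$n_+(A'-E-s\Pi)=n_+(A'_{B^cB^c}-E)+n_+(V-s). \tag{17}$$

Thus Lemma 5 counts the eigenvalues of $V$ in $(s,s']$. Take

$$V_0=V/E,\qquad d=|B|\sim XN,\qquad t=\frac{\tau d}{E^2}\asymp\frac{N^2}E,\qquad g=\frac{N^2}{\Lambda^{1/2}E},\qquad g'=t^{1/4}.$$

The required relations between these parameters follow from (9).

On the event of Lemma 5, the spectral law of $V_0$ gives mass $(1+o(1))X^{-1}\int_I\varrho(1+u)\,du$ to every interval $I\subset[-1/4,1/4]$ of length at least $g$. This implies the required bounds on $\operatorname{Im}m_0$. It also gives $\operatorname{Im}m_0(u+\mathrm i\eta)\to\pi\varrho(1)/X$, uniformly for $|u|\le\sqrt t$ and $\eta\asymp t$. Since $\operatorname{Im}m_0(u+\mathrm i\eta)/\eta$ decreases in $\eta$, Biane's formula yields $\rho_t(0)\to\varrho(1)/X$.

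Let $s_j$ be the eigenvalues of $V+\sqrt\tau\,\Omega$, and apply the universality theorem conditionally on $A'$. The points $\varrho(1)s_j/\Delta$ converge to $\mathrm{Sine}_1$. By reflection symmetry,

$$\Xi_n'=\sum_j\delta_{-\omega s_j/(3\Delta)}$$

converges to $\mathrm{Sine}_1$ dilated to intensity $\beta_X$.

For $s\le0\le s'$, the inequality $0\le\Pi\le1$ gives

$$n_+(A''-E-s)-n_+(A''-E-s')\ \ge\ n_+(A''-E-s\Pi)-n_+(A''-E-s'\Pi).$$

The left side counts the eigenvalues of $A''$ in $(E+s,E+s']$. By (17) for $A''$, the right side counts the $s_j$ in $(s,s']$. Take $s,s'=O(\Delta)$. By (10) and Lemma 4, replacing $A''$ by $A$ moves the relevant eigenvalues by $o(\Delta)$. Finally, $x(E+s)-\nu=-\omega s/(3\Delta)+o(1)$. $\Box$

**Completing the proof of Theorem 2.** We show that there is almost no room for eigenvalues beyond those supplied by Lemma 6. By Lemmas 3(i) and 4, $\pm(A-\bar mL)\le o(1)T$ w.o.p. With Lemma 2 and $r=o(N)$, this gives $\mathcal N(\nu)=(1+o(1))\nu$ w.o.p., uniformly for $n^\gamma/2\le\nu\le\omega n^\gamma$. By Fubini's theorem, for every bounded interval $I$,

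$$\frac1{n^\gamma}\int_{n^\gamma}^{2n^\gamma}\mathbb E\,\Xi_\nu(I)\,d\nu\to|I|. \tag{18}$$

Let $I\ni0$ be a compact interval. Counts are integers, so Lemma 6 and Fatou's lemma give

$$\mathbb P\big(\Xi_\nu(I^\delta)\ne\Xi_n'(I)\big)\le\mathbb E\,\Xi_\nu(I^\delta)-\beta_X|I|+o(1).$$

The error is uniform in $\nu$, because the sequence in Lemma 6 is arbitrary. Also

$$\mathbb P\big(\Xi_\nu(I^\delta)\ne\Xi_\nu(I)\big)\le\mathbb E\,\Xi_\nu(I^\delta)-\mathbb E\,\Xi_\nu(I).$$

Fix such intervals $I_1,\dots,I_p$. Let $d_n(\nu)$ be the total variation distance between the joint laws of their counts under $\Xi_\nu$ and under $\mathrm{Sine}_1$. Let $\varepsilon_X$ be the same distance between the limit processes of intensities $\beta_X$ and $1$. By (18),

$$\limsup_{n\to\infty}\frac1{n^\gamma}\int_{n^\gamma}^{2n^\gamma}d_n(\nu)\,d\nu\le\varepsilon_X+\sum_{j\le p}\big((1-\beta_X)|I_j|+4\delta\big).$$

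The right side tends to zero as $X\to\infty$ and $\delta\to0$. So the average of $d_n$ tends to zero.

Enumerate the compact intervals that contain $0$ and have rational endpoints. Let $p=p_n$ grow so slowly that the average $\bar d_n$ of $d_n$ still tends to zero. By Markov's inequality, the sets $\mathcal G_n=\{\nu:d_n(\nu)\le\bar d_n^{1/2}\}$ have measure $(1-o(1))n^\gamma$. Along $\nu_n\in\mathcal G_n$ the counts of all these intervals converge jointly, which implies convergence of the point processes. $\Box$

**Proof of Corollary 1.** Let $\gamma<1/6$. By Lemma 2, there are $O(n^\gamma)$ points $\bar x_k\le4n^\gamma$, and at least one of them exceeds $3n^\gamma$. Apply Theorem 1 with a slightly larger exponent. For some deterministic $\varepsilon_n\to0$, all these points satisfy $|x_k-\bar x_k|\le\varepsilon_n$ with probability tending to one. On that event, $\mathcal N(\nu)=\#\{k:\bar x_k<\nu\}$ for every $\nu\le2n^\gamma$ outside a deterministic set of measure $O(\varepsilon_nn^\gamma)$. This proves the first case.

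Let $1/6<\gamma<1/5$. The number of points of $\mathrm{Sine}_1$ in $[0,R]$ satisfies a central limit theorem on the scale $\sqrt{\log R}$, see Costin & Lebowitz (1995) and Kritchevski, Valkó & Virág (2012). Hence

$$\varepsilon(R):=\sup_{R'\ge R}\,\max_h\,\mathbb P\big(\mathrm{Sine}_1([0,R'])=h\big)\to0\qquad(R\to\infty).$$

Fix $p$ and $R$. For $j\le p$, let $\mathcal E_j$ be the event that $\mathcal N(\nu+jR)$ takes a chosen most likely value. For $j\ne l$, the event $\mathcal E_j\cap\mathcal E_l$ fixes the count of $\Xi_\nu$ in an interval of length at least $R$. So, uniformly in $\nu\in\mathcal G_n$,

$$\Big(\sum_{j\le p}q_n(\nu+jR)\Big)^2\le\mathbb E\Big(\sum_{j\le p}\mathbf 1_{\mathcal E_j}\Big)^2\le p+p^2\varepsilon(R)+o(1).$$

The upper limit of the average of $q_n$ is therefore at most $(1/p+\varepsilon(R))^{1/2}$. Let $p,R\to\infty$. $\Box$

### 3.3 Proofs of Lemmas 1 and 2

Here $N>0$ is unrestricted, and $z=2N^3$. By (2), the partial sums of an eigenvector with eigenvalue $1/z$ satisfy, at interior vertices,

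$$S_{j+1}+S_{j-1}=\big(2-4N^3/u_j^3\big)S_j,\qquad u_j=\big(j(j+1)(j+2)\big)^{1/3}. \tag{19}$$

A *node* is a zero of the piecewise linear interpolation of $S$. We use Sturm's oscillation theory for Jacobi matrices, see Chapter 4 of Teschl (2000).

Let $\vartheta(u)=2\arcsin\min(1,(N/u)^{3/2})$ and $\theta_j=\vartheta(u_j)$. For $u_j>N$ define

$$\psi_j=\tfrac12(S_{j+1}-S_{j-1})+\mathrm iS_j\sin\theta_j=e^{\mathrm i\theta_j}S_j-S_{j-1},\qquad\phi_j=\arg\psi_j.$$

Then $\operatorname{Im}(e^{\mathrm i\theta_j}\psi_j)=S_{j+1}\sin\theta_j$. Expressing $\psi_{j+1}$ through $\psi_j$ and its conjugate, we may choose the arguments so that

$$\phi_{j+1}=\phi_j+\frac{\theta_j+\theta_{j+1}}2+\arg\big(1+\epsilon_je^{-\mathrm i(2\phi_j+\theta_j)}\big). \tag{20}$$

The last argument is the principal one, and

$$\epsilon_j=\frac{\sin\frac{\theta_j-\theta_{j+1}}2}{\sin\frac{\theta_j+\theta_{j+1}}2}=\tanh\Big(\frac14\log\frac{u_{j+1}^3-N^3}{u_j^3-N^3}\Big). \tag{21}$$

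Deforming $\theta_{j+1}$ to $\theta_j$ does not change the sign of $\operatorname{Im}\psi_{j+1}$. Hence $\lfloor\phi_{j+1}/\pi\rfloor=\lfloor(\phi_j+\theta_j)/\pi\rfloor$, and the increments of $\lfloor\phi_j/\pi\rfloor$ count nodes.

**Proof of Lemma 2.** Let $t=\bar m/z$. Then $n_+(\bar mL_c-t)$ is the number of nodes in $(p,q)$ of the solution of (19) with $S_p=0$ and $S_{p+1}=1$.

While $u_j\le N$, this solution changes sign at every step, in agreement with $\theta_j=\pi$. Afterwards we use (20). Apart from the first step we have $u_j^3-N^3\ge1$, and the logarithms in (21) telescope. So $\sum_j\epsilon_j=O(\log n)$. Since $\vartheta$ is monotone, the number of nodes is

$$\frac1\pi\int_p^q\vartheta(u)\,du+O(\log n)=\Phi_c(t)+O(\log n).\qquad\Box$$

**Proof of Lemma 1.** Let $1/z=\lambda_k(L)$. Then $N\to\infty$ because $\operatorname{Tr}L\le1$, and $N=O(n^{1/5})$ by Lemma 2. The sequence $S$ has $S_0=0$ and exactly $k-1$ nodes in $(0,n]$. Take $S_1>0$, and normalise $\phi$ so that $\lfloor\phi_j/\pi\rfloor$ counts the nodes in $(0,j]$.

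Put $\Theta(u)=\int_0^u\vartheta$, so that $\Theta(\infty)=\pi\bar x_k$. Fix a large integer $p$. The terms $o(1)$ below are taken with $p$ fixed.

*The Airy region.* Put $j+1=N+(N/12)^{1/3}y$. In this variable, (19) for $(-1)^{j-1}S_j$ is a consistent difference scheme for $f''=-yf$. Normalise by the value and the difference quotient at $y=0$. Subsequences then converge, locally uniformly and with their difference quotients, to nonzero solutions. The sequence is positive and increasing while $u_j\le N$. Every limit is therefore bounded on $y\le0$, and so is a multiple of $\operatorname{Ai}(-y)$.

Choose $y_p$ with $\frac23y_p^{3/2}=(p+\frac14)\pi$, and let $j_1+1=\lfloor N+(N/12)^{1/3}y_p\rfloor$. By the standard Airy asymptotics, $\operatorname{Ai}(-y)$ has $p$ zeros below $y_p$, and

$$\operatorname{Ai}'(-y_p)/\big(\sqrt{y_p}\operatorname{Ai}(-y_p)\big)=O(1/p).$$

Thus $S$ has $j_1-1-p$ nodes in $(0,j_1]$, and $\cot\phi_{j_1}=O(1/p)+o(1)$. Direct integration gives $\Theta(j_1+1)=(j_1+1)\pi-(p+\frac14)\pi+o(1)$. Hence

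$$\phi_{j_1}-\Theta(j_1+1)=-\tfrac54\pi+O(1/p)+o(1). \tag{22}$$

*The Bessel region.* The eigenvalue equation can also be written as

$$S_j=S_n-z\sum_{l>j}(l-j)w_lS_l.$$

Since $z/n\to0$, iteration of this Volterra equation shows that $S_{\lfloor zy\rfloor}/S_n$ converges to the bounded solution of

$$f(y)=1-\int_y^\infty2(u-y)u^{-3}f(u)\,du.$$

The convergence is uniform for $y$ bounded away from $0$, and it includes difference quotients. The solution is $f(y)=\sqrt{y/2}\,J_1(\sqrt{8/y})$, the function that appears in Schreiber (2008).

Let $h=(p+\frac34)\pi$ and $j_2+1=\lfloor8z/h^2\rfloor$. The function $J_1$ has $p$ zeros in $(0,h)$, so $S$ has $k-1-p$ nodes in $(0,j_2]$. Moreover $\cot\phi_{j_2}\to J_2(h)/J_1(h)=O(1/p)$, and $\Theta(\infty)-\Theta(j_2+1)\to h$. Hence

$$\phi_{j_2}-\Theta(j_2+1)=\big(k+\tfrac14-\bar x_k\big)\pi+O(1/p)+o(1). \tag{23}$$

*Matching.* Sum (20) over $j_1\le j<j_2$. On this range $\vartheta$ is convex with derivative $o(1)$, and $u_j=j+1+O(1/N)$. The trapezoidal terms therefore sum to $\Theta(j_2+1)-\Theta(j_1+1)+o(1)$.

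Put $b_j=\epsilon_j/(2\sin\theta_j)$. Since $\phi_{j+1}-\phi_j=\theta_j+O(\epsilon_j)$, the last term of (20) equals

$$b_j(\cos2\phi_{j+1}-\cos2\phi_j)+O(b_j\epsilon_j).$$

By (21), $\epsilon_j=O(1/(u_j-N))$ and

$$b_j=\frac{3\,(u_j/N)^5}{16N\big((u_j/N)^3-1\big)^{3/2}}\Big(1+O\Big(\frac1{u_j-N}\Big)\Big).$$

The leading factor first decreases and then increases, and it is $O(1/p)$ at both $j_1$ and $j_2$. The same formula gives $\sum_jb_j/(u_j-N)=O(1/p)$. Summation by parts shows that the last terms of (20) total $O(1/p)$.

Comparing (22) with (23) now gives $\bar x_k=k+\frac32+O(1/p)+o(1)$. Let $p\to\infty$. $\Box$

## References

Adlam, B., Che, Z. (2015) Spectral statistics of sparse random graphs with a general degree distribution, arXiv:1509.03368.

Biane, P. (1997) On the free convolution with a semi-circular distribution, *Indiana Univ. Math. J.* **46**, 705–718.

Bochkov, I. (2017) Polynomial birth–death processes and the second conjecture of Valent, arXiv:1712.03571.

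Bourgade, P., Erdős, L., Yau, H.-T., Yin, J. (2017) Universality for a class of random band matrices, *Adv. Theor. Math. Phys.* **21**, 739–800.

Chakrabarty, A., Chakraborty, S., Hazra, R.S. (2020) Eigenvalues outside the bulk of inhomogeneous Erdős–Rényi random graphs, *J. Stat. Phys.* **181**, 1746–1780.

Costin, O., Lebowitz, J.L. (1995) Gaussian fluctuation in random matrices, *Phys. Rev. Lett.* **75**, 69–72.

Erdős, L., Knowles, A., Yau, H.-T., Yin, J. (2012) Spectral statistics of Erdős–Rényi graphs II: eigenvalue spacing and the extreme eigenvalues, *Comm. Math. Phys.* **314**, 587–640.

Huang, J., Landon, B., Yau, H.-T. (2015) Bulk universality of sparse random matrices, *J. Math. Phys.* **56**, 123301.

Johansson, K. (2004) Determinantal processes with number variance saturation, *Comm. Math. Phys.* **252**, 111–148.

Komlós, J., Major, P., Tusnády, G. (1975) An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

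Kritchevski, E., Valkó, B., Virág, B. (2012) The scaling limit of the critical one-dimensional random Schrödinger operator, *Comm. Math. Phys.* **314**, 775–806.

Landon, B., Sosoe, P., Yau, H.-T. (2019) Fixed energy universality of Dyson Brownian motion, *Adv. Math.* **346**, 1137–1332; arXiv:1609.09011.

OpenAI (2026) GOE bulk universality for fixed-degree random regular graphs, preprint, github.com/openai/math.

Palla, G., Vattay, G. (2006) Spectral transitions in networks, *New J. Phys.* **8**, 307.

Pastur, L., Shcherbina, M. (2011) *Eigenvalue Distribution of Large Random Matrices*, Math. Surveys and Monographs **171**, AMS.

Piekniewski, F., Schreiber, T. (2008) Spontaneous scale-free structure of spike flow graphs in recurrent neural networks, *Neural Networks* **21**, 1530–1536.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces, in: *Probability and Analysis*, Lecture Notes in Math. **1206**, 167–241, Springer.

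Schreiber, T. (2008) Spectra of winner-take-all stochastic neural networks, arXiv:0810.3193.

Štampach, F. (2022) Asymptotic spectral properties of the Hilbert $L$-matrix, arXiv:2202.04116.

Teschl, G. (2000) *Jacobi Operators and Completely Integrable Nonlinear Lattices*, Math. Surveys and Monographs **72**, AMS.

Tropp, J.A. (2011) Freedman's inequality for matrix martingales, *Electron. Commun. Probab.* **16**, 262–270.
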